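# Reweighted Preconditioned Gradient Descent for Sketched Learning of Unbalanced Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sketch summarizes a data set by finitely many values of its empirical characteristic function. Preconditioned gradient descent (PGD) is known to recover a location mixture from a sketch locally, from infinitely many samples, and under a separation that grows polynomially with the dynamic range of the weights. We remove these three restrictions in every dimension by reweighting the loss and inserting the components one at a time. With $m$ samples and sub-Gaussian components separated by $D$ Rayleigh lengths, the error on a class of weight $a$ decreases linearly to the level $\sqrt{(a+\Lambda)/m}/a$, up to a logarithm, where $\Lambda\le(C/D)^D$. A lower bound for all estimators based on the sketch shows that the exponent $D\log D$ is sharp, including its leading constant. For Gaussian mixtures with smallest weight $w$, the threshold for matching the accuracy of labelled data is therefore $D\sim\log(1/w)/\log\log(1/w)$.**

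## I. Introduction

Mixture models describe data drawn from several classes, and the rare classes are often the ones of interest. Sketching [2] replaces the samples by a few Fourier moments and fits the mixture to them. A class of weight $w$ can be located from about $1/w$ samples when the labels are known. In a sketch, it must also be distinguished from the sampling fluctuations of all the heavier classes.

Building on [3], Gabet and Ferreira Da Costa [1, Theorem 1] analyze PGD with a diagonal preconditioner on a uniform sketch. They obtain the contraction factor $\frac12+\gamma$ when
$$\gamma=C_g\,\kappa\,(D/2)^{-d}<\tfrac12 ,$$
where $\kappa$ is the ratio of the extreme weights and $D$ is the separation in Rayleigh lengths. Their theorem assumes an admissible density, an accurate initial point, and infinitely many samples. They leave the finite-sample case open.

In dimension one, later work gives global convergence from an ESPRIT initialization with several snapshots [4], and basins of convexity for variable projection [5]. Separation conditions independent of $\kappa$ are known for Sliding-OMP in dimension one [6] and for Gradient-MUSIC in every dimension [7]. Convex and subspace methods also have guarantees for sampled mixtures [8], [9]. To our knowledge, those of these results that cover sampling noise require it to be small compared with $w$. Since the sketch fluctuates at the scale $m^{-1/2}$, they need a number of samples of order $w^{-2}$ or more.

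### A. Contributions and Organization of the Paper

Theorem 1 proves global linear convergence from finitely many samples, for every density and under a separation independent of $\kappa$. It reaches the labelled sample size $1/w$, up to a logarithm, at separation $(1+o(1))\log(1/w)/\log\log(1/w)$ for sub-Gaussian densities. Theorem 2 shows that no estimator using the same sketch lowers this threshold. We keep the sketch and the diagonal form of the preconditioner of [1], but we reweight the loss. Proposition 1 shows that the unweighted loss cannot give our error bound.

Several ingredients are borrowed. Reweighting moment equations is the principle of the generalized method of moments [10]. Alternating insertion and descent follows [2], [6], and fitting localized first moments is close to [11]. Our detection kernel is of a type used for Ingham inequalities [13]. Multiple interpolation by singular weights and Hörmander's estimate is an established method, see [12]. Here it is used with a weight that gives the sharp order of vanishing for all separated sets in all dimensions. The lower bound uses a splitting argument familiar from central limit theorems in total variation [14].

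Section II describes the model and the algorithm, and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI concludes.

### B. Notation and Definitions

We write $|\cdot|$ for the $\ell_\infty$ norm, and $|\cdot|_1$, $|\cdot|_2$ for the $\ell_1$ and $\ell_2$ norms. Let $N=2n+1$ and $\mathbb T=(\mathbb R/N\mathbb Z)^d$. The $\ell_\infty$ distance from $x$ to $N\mathbb Z^d$ is $\|x\|$. The space $\mathcal P_\beta$ consists of the real trigonometric polynomials on $\mathbb T$ with angular frequencies in $[-\beta,\beta]^d$. A function *vanishes to order $k$* at a point if all its derivatives of total order less than $k$ vanish there. We write $z=x+\mathrm iy$ and $\operatorname{sinc}z=\sin z/z$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change between occurrences.

## II. Sketched Mixture Learning

### A. Problem Formulation

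Let $g$ be a known probability density on $\mathbb R^d$, and let $\xi\sim g$. Each of the independent samples $X_1,\dots,X_m$ equals $\tau_j^\star+\xi$ with probability $a_j^\star$, for $1\le j\le r$. As in [1], the sketch is
$$\frac1m\sum_{i=1}^m e^{-2\pi\mathrm i\langle u,X_i\rangle},\qquad u\in\Omega=\tfrac1N\{-n,\dots,n\}^d .$$
Equivalently, we observe $\hat\mu(f)=\frac1m\sum_i f(X_i)$ for every $f\in\mathcal P_\pi$. For a parameter $\theta=(a_j,\tau_j)_j$, the model predicts
$$\mu_\theta(f)=\sum_j a_j\,\mathbb E f(\tau_j+\xi).$$
The case $m=\infty$ means $\hat\mu=\mu_{\theta^\star}$. The centroids are identifiable only modulo $N$.

We are given numbers $w>0$, $D\le N$ and $\sigma\ge1$ such that
$$a_j^\star\ge w,\qquad \|\tau_j^\star-\tau_l^\star\|\ge D\quad(j\ne l),\qquad \mathbb E\exp\big(\min\{|\xi|,D\}^2/\sigma^2\big)\le2. \tag{1}$$
The number $D$ plays the role of $N\Delta$ in [1]. We set $\rho=D/\sigma$. The number of classes $r$ is unknown.

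### B. Learning with Reweighting and Preconditioning

With $C_0$ the constant of Theorem 1, define
$$\eta=\frac1{64(d+1)},\qquad B=\sqrt{48d/\eta},\qquad R=\frac{2B\sigma}{\eta},\qquad D'=D-3\eta R,$$
$$k=\Big\lfloor\min\Big\{D-C_0(\sigma+\sqrt D),\ \frac{\rho^2}{2C_0}\Big\}\Big\rfloor,\qquad b=\lceil\sqrt k\,\rceil,\qquad \beta=\frac{\pi(k+d)+16b}{D'}.$$

The algorithm keeps a rough location $t_j$, called a *pilot*, for each class $j$ in the set $S$ of classes found so far. Put $V(x)=\min\{1,(3D'/(4\|x\|))^{b/2}\}$. Let $q_j$ solve the linear least-squares problem
$$\min_{q\in\mathcal P_\beta}\int_{\mathbb T}\frac{q(x)^2}{V(x-t_j)^2}\,dx\quad\text{subject to } q-\delta_{jl}\text{ vanishing to order }k\text{ at }t_l\text{ for all }l\in S. \tag{2}$$
Thus $q_j$ is a band-limited substitute for the indicator of class $j$. With $\operatorname{sn}(x)=\frac N{2\pi}\sin\frac{2\pi x}N$ applied coordinatewise, set
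$$v_j(x)=\big(1,\ \operatorname{sn}(x-t_j)/R\big)\in\mathbb R^{d+1},\qquad \Psi_j=q_jv_j .$$
The loss is the following quadratic form in the residual of the sketch:
$$\mathcal L(\theta)=\frac12\sum_{j\in S}\big|(\mu_\theta-\hat\mu)(\Psi_j)\big|_2^2 .$$
A PGD step updates all $j\in S$ simultaneously by
$$a_j\leftarrow a_j-\partial_{a_j}\mathcal L,\qquad \tau_j\leftarrow\tau_j-R^2a_j^{-2}\,\nabla_{\tau_j}\mathcal L . \tag{3}$$

To detect a new class, let $\Pi$ be the $N\mathbb Z^d$-periodization of
$$\Pi_0(x)=\Big(1-\frac{\sum_p x_p^2}{B^2\sigma^2}\Big)\prod_{p=1}^d\operatorname{sinc}^{2d+6}\Big(\frac{x_p}{\sqrt{\sigma D}}\Big).$$
Put $h=1-\sum_{j\in S}q_j$, and define the score
$$\Sigma(x)=(\hat\mu-\mu_\theta)\big(h\,\Pi(\cdot-x)\big),\qquad x\in\{0,\dots,N-1\}^d .$$

**Algorithm 1** Reweighted Preconditioned Gradient Descent

1. Start with no component and no pilot.
2. **While** $\max_x\Sigma(x)>w/2$:
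   - Take a maximizer $t$. Add the pilot $t$ and the component $(a,\tau)=(\Sigma(t),t)$.
   - Recompute the $q_j$ from (2).
   - Perform $\lceil\log_2(1/w)\rceil$ steps (3).
3. Call the result $\theta_0$. Continue (3) with the same pilots to obtain $\theta_1,\theta_2,\dots$

A step (3) costs $O(rN^d)$ operations, as in [1], and $\Sigma$ is computed by fast Fourier transforms. The additional cost is at most $r^2$ problems (2), each with at most $N^d$ unknowns. It does not depend on $m$ or on the target accuracy. We assume exact arithmetic.

## III. Analysis of Algorithm 1

### A. Metrics of Analysis

We use a classwise version of the relative error of [1], and a quantity $\Lambda$ that measures the leakage between classes:
$$\operatorname{err}_j(\theta)=\max\Big\{\frac{|a_j-a_j^\star|}{a_j^\star},\ \frac{\|\tau_j-\tau_j^\star\|}{R}\Big\},\qquad \Lambda=\Big(\frac{C_0k}{\rho^2}\Big)^k\le2^{-k}.$$

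### B. Global Convergence Guarantees

**Theorem 1 (Global convergence from finitely many samples).** *There are constants $C_0,C_1,C,\rho_0$, depending only on $d$, with the following property. Assume (1), let $\delta\in(0,1)$, and put $L=\log(2r/\delta)$. Suppose that*
$$D\ge\rho_0\sigma,\qquad m\ge C_1L\Big(\frac1w+\frac{\Lambda}{\delta w^2}\Big). \tag{4}$$
*Then, with probability at least $1-\delta$, Algorithm 1 inserts exactly $r$ components and, after relabelling,*
$$\operatorname{err}_j(\theta_s)\le2^{-s}+C\sqrt{\frac Lm\Big(\frac1{a_j^\star}+\frac{\Lambda}{\delta\,(a_j^\star)^2}\Big)}\qquad\text{for all }j\text{ and all }s\ge0. \tag{5}$$
*If $m=\infty$, the conclusion is deterministic and the second term is zero.*

The theorem applies to every density. Indeed, by dominated convergence, $\sigma=D/\rho_0$ satisfies (1) once $D$ exceeds a threshold that depends only on $g$. This threshold does not involve $\kappa$, $r$ or $N$.

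If $g$ is sub-Gaussian, $\sigma$ can be held fixed. Then $k=D-O(\sqrt D)$ for large $D$, so
$$\Lambda\le(C_g/D)^D. \tag{6}$$
Whenever $\Lambda\le\delta w$, the limiting error in (5) is $O(\sqrt{L/(ma_j^\star)})$, which is the rate for labelled data.

For a direct comparison with [1], take $m=\infty$, start from any point with $\max_j\operatorname{err}_j\le\eta$, and use its centroids as pilots. Inequality (18) below then gives the contraction factor $\frac14+C\kappa\sqrt\Lambda$ whenever this is less than one. For sub-Gaussian $g$, the term $\kappa D^{-d}$ of [1] thus becomes $\kappa(C_g/D)^{D/2}$. The insertion loop removes the remaining dependence on $\kappa$.

### C. Sharp Scaling Law under a Finite Number of Samples

**Theorem 2 (Lower bound for all estimators).** *Let $g$ be the standard Gaussian density and let $r\ge2$. There are $c,N_0>0$, depending only on $d$ and $r$, such that the following holds for all odd $N\ge N_0$, all $w\in(0,1/r]$ and all $m\ge1$. Put $D=N/r$ and*
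$$\Lambda_-=(c/D)^{Dr/(r-1)},\qquad \lambda=\frac12\min\Big\{1,\sqrt{\frac1m\Big(\frac1w+\frac{\Lambda_-}{w^2}\Big)}\Big\}.$$
*Let $\mathbf e_1$ be the first coordinate vector. Consider the two mixtures with weight $(1-w)/(r-1)$ at each point $lD\mathbf e_1$, $1\le l<r$, and weight $w$ at $0$ or at $\lambda\mathbf e_1$, respectively. The laws of their sketches are at total variation distance at most $1/2$.*

Let $m^\star(w,D)$ be the least sample size at which some estimator based on the sketch recovers the set of centroids within Hausdorff distance $1/5$, with probability at least $0.8$. This is required for every odd $N\ge D$ and every standard Gaussian mixture with separation at least $D$ and weights at least $w$.

**Corollary 1 (Sample complexity).** *Fix $d$ and $\alpha>0$. If $w\to0$ and $D\sim\alpha\log(1/w)/\log\log(1/w)$, then*
$$m^\star(w,D)=w^{-\max\{1,\,2-\alpha\}+o(1)},$$
*and Algorithm 1 attains this exponent.*

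*Proof.* By (6), $\Lambda\le w^{\alpha-o(1)}$. Since $r\le1/w$, Theorem 1 gives the upper bound.

For the lower bound, fix $r$ and apply Theorem 2 with an odd $N$ such that $N/r\in[D+1,D+2]$. Then $\Lambda_-=w^{\alpha r/(r-1)+o(1)}$. If $m\le1/w+\Lambda_-/w^2$, we have $\lambda=1/2$. The two success events are then disjoint, so their probabilities under the respective mixtures sum to at most $3/2<1.6$. Finally, $r$ can be taken arbitrarily large. ∎

The unweighted loss has a much larger leakage.

**Proposition 1 (Unweighted loss).** *Let $d=1$ and let $g$ be the standard Gaussian density. Place weight $1-w$ at $0$ and weight $w\le1/2$ at $D=N/2$, with $N$ large. Let $\hat\tau_2$ be the second centroid of the stationary point near $\theta^\star$ of the unweighted quadratic loss of [1]. As $m\to\infty$, $\sqrt m(\hat\tau_2-D)$ is asymptotically normal with variance at least $c/(D^2w^2)$.*

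In this example, the unweighted loss needs $D\gtrsim w^{-1/2}$ to reach the labelled rate.

## IV. Proof of Theorem 1

The constants $C,c$ of this section do not depend on $C_0,\rho_0,C_1$. We choose $C_0$ large, and then $\rho_0$ and $C_1$ large. The symbol $o(1)$ denotes a quantity that tends to zero as $\rho_0,C_1\to\infty$, uniformly in all other parameters. In particular, we may assume
$$\rho/2\le k\le\rho^2,\qquad R\le D/100,\qquad k\le\beta D'\le\beta D\le Ck.$$
The definition of $k$ gives $\beta+(2d+6)/\sqrt{\sigma D}+2\pi/N<\min\{\pi,2\beta\}$. Hence all test functions of the algorithm belong to $\mathcal P_\pi\cap\mathcal P_{2\beta}$, and can be evaluated from the sketch.

Set $\varepsilon_0=(\sqrt k/\rho)^k\le 1$ and $\varepsilon=\sqrt\Lambda=C_0^{k/2}\varepsilon_0\le1/\rho$. Each of the finitely many bounds of the form $C^k\varepsilon_0$ below is at most $\varepsilon$, by the choice of $C_0$. Define
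$$\nu_0=\sqrt{L\Lambda/(\delta m)},\qquad \nu_j=\sqrt{L(a_j^\star+\Lambda/\delta)/m}.$$
By (4),
$$\nu_0=o(1)w,\qquad \nu_j=o(1)a_j^\star,\qquad \varepsilon\max_l\nu_l\le2\nu_0\le2\nu_j. \tag{7}$$

Let $\omega(x)=(1+\|x\|/D)^{-d-1}$. This function changes by a bounded factor under shifts of size at most $2D$. By packing, $\sum_l\omega(x-x_l)\le C$ for every $D/2$-separated family $(x_l)$. We use both facts without further mention.

The pilots are called *good* if $S\subset\{1,\dots,r\}$ and $\|t_j-\tau_j^\star\|\le\eta R$ for all $j\in S$. We then choose representatives modulo $N$ with $|t_j-\tau_j^\star|\le\eta R$.

### A. Band-Limited Class Indicators

**Lemma 1 (Interpolation).** *For good pilots, problem (2) is feasible, and*
$$|\Psi_j(x+\mathrm iy)|\le C^k\omega(x-t_j)\quad\text{if }|y|\le D, \tag{8}$$
$$|\Psi_j(x)|\le C\rho^{-3}\omega(x-t_j)\quad\text{if }\|x-t_j\|\ge0.8D. \tag{9}$$

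We use Hörmander's theorem [15, Theorem 4.4.2]. If $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|_2^2e^{-\varphi}<\infty$, then $\bar\partial U=\alpha$ has a solution satisfying
$$\int|U|^2e^{-\varphi}(1+|z|_2^2)^{-2}\le\int|\alpha|_2^2e^{-\varphi}.$$

*Proof.* Translate and rescale so that $t_j=0$ and $D'=1$. Then $\beta=\pi(k+d)+16b$. Let $T\subset\mathbb R^d$ consist of all periodic copies of the pilots. Distinct points of $T$ are at distance greater than $1$.

*Step 1: the weight.* For $z\in\mathbb C$, put
$$\gamma_1(z)=\tfrac12\log\Big(1-\frac{\cos^2\pi x}{\cosh^2\pi y}\Big)\quad\text{if }|x|\le\tfrac12,\qquad \gamma_1(z)=0\quad\text{otherwise}.$$
The function $\gamma_1(z)+\log\cosh\pi y$ equals $\log|\sin\pi z|$ in the strip and $\log\cosh\pi y$ outside it. It is $C^1$ across the two boundary lines, so it is subharmonic.

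For $z\in\mathbb C^d$, put $\gamma(z)=\max_p\gamma_1(z_p)\le0$. This function vanishes when $|x|\ge1/2$. Moreover, $\gamma(z)+\sum_p\log\cosh\pi y_p$ is a maximum of plurisubharmonic functions. The closed tubes $\{|x-t|\le1/2\}$, $t\in T$, are disjoint and locally finite. Therefore
$$u(z)=\sum_p\log\cosh\pi y_p+\sum_{t\in T}\gamma(z-t)$$
is plurisubharmonic, and $u\le\pi|y|_1$.

The function
$$\psi(z)=\sum_p\max_{s\in[-1/2,1/2]}\log|\operatorname{sinc}(16(z_p-s))|$$
is continuous and plurisubharmonic. Taking $s=x_p$ shows that $\psi\ge0$ when $|x|\le1/2$. The bound $|\operatorname{sinc}z|\le e^{|y|}\min\{1,1/|x|\}$ gives
$$\psi(z)\le16|y|_1-\log\max\{1,16(|x|-\tfrac12)\}.$$
We take $\varphi=2(k+d)u+2b\psi$.

*Step 2: a feasible polynomial.* Let $\chi(x)\in[0,1]$ be smooth, equal to $1$ for $|x|\le\frac12-\frac1k$ and to $0$ for $|x|\ge\frac12$, with $|\nabla\chi|\le Ck$. On the support of $\bar\partial\chi$ we have $\gamma\ge-C/k^2$ and $\psi\ge0$, and the other translates of $\gamma$ vanish. There $e^{-\varphi}\le C\prod_p\cosh^{-2}\pi y_p$, so
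$$\int|\bar\partial\chi|_2^2e^{-\varphi}\le Ck.$$

Let $U$ be Hörmander's solution of $\bar\partial U=\bar\partial\chi$. Then $F=\chi-U$ is entire. Near each $t\in T$, the function $U$ is holomorphic and $e^{-\varphi}$ is at least a positive multiple of $|z-t|^{-2(k+d)}$. Integrability forces $U$ to vanish to order $k$ at $t$. Thus $F-1$ vanishes to order $k$ at $0$, and $F$ does so at all other points of $T$.

The mean value inequality on a polydisc of radius $1/k$ yields
$$|F(z)|\le Ck^{d+1}(1+|z|^2)\,e^{\beta|y|_1}\max\{1,16(|x|-\tfrac12-\tfrac1k)\}^{-b}.$$
For $|x|\ge3/4$, the last maximum is at least $4|x|$. Hence, on $\mathbb R^d$,
$$|F(x)|\le Ck^{d+1}V(x)(1+|x|)^{-d-1}.$$
By the Paley–Wiener–Schwartz theorem, $F$ has spectrum in $[-\beta,\beta]^d$. Its periodization converges locally uniformly on $\mathbb C^d$. The real part of this periodization on $\mathbb R^d$ is therefore feasible for (2), with objective value at most $Ck^{2d+2}$.

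*Step 3: bounds on the minimizer.* By Step 2 and Cauchy–Schwarz, $\int_A|q_j|\le Ck^{d+1}\sup_AV$ for every measurable subset $A$ of a unit cube. Fix $\phi$ whose Fourier transform is smooth, equals $1$ on $[-1,1]^d$, and is supported in $[-2,2]^d$. Then
$$q_j(z)=\beta^d\int_{\mathbb R^d} q_j(x')\,\phi(\beta(z-x'))\,dx',\qquad |\phi(z)|\le C(1+|x|)^{-4d-5}e^{2|y|_1}.$$
Summing over unit cubes gives $|q_j(z)|\le Ck^{2d+1}e^{2\beta|y|_1}$.

If $\|x\|\ge0.8$, split the integral at $|x-x'|=\|x\|/32$. On the near part,
$$V(x')\le\big(24/(31\|x\|)\big)^{b/2}\le(k\|x\|)^{-3d-4}$$
for large $k$. On the far part, the decay of $\phi$ supplies the same factor, up to a constant, and leaves a summable kernel. Thus
$$|q_j(z)|\le C(k\|x\|)^{-d-3}e^{2\beta|y|_1}.$$

Return to the original units. For $|y|\le D\le N$, we have $e^{2\beta|y|_1}\le C^k$ and $|v_j(z)|\le C\rho(1+\|x-t_j\|/D)$. Since $\rho\le2k$, (8) and (9) follow. ∎

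### B. Bounds on the Leakage and the Sampling Noise

Call a sample an *inlier* if its displacement satisfies $|\xi|\le D/10$, and an *outlier* otherwise. Write $1_{\rm in}$ and $1_{\rm out}$ for the two indicators. Decompose $\hat\mu=\sum_{l=0}^r\hat\mu_l$, where $\hat\mu_0$ collects the outliers and $\hat\mu_l$ the inliers of class $l$. Put $\mu_l=\mathbb E\hat\mu_l$. If $m=\infty$, set $\hat\mu_l=\mu_l$.

The pilots depend on the sketch, so we need bounds that are uniform over test functions. For $l\ge1$, let $\mathcal F_l$ be the set of entire functions that are bounded by $1$ on the polydisc $|z-\tau_l^\star|\le D$ and vanish to order $k$ at some real point within $\eta R$ of $\tau_l^\star$. Let $\mathcal F_0=\{f\in\mathcal P_{2\beta}:\int_{\mathbb T}f^2\le D^d\}$.

**Lemma 2 (Leakage and noise).**

*(a) We have $\mathbb E1_{\rm out}\le C^k\varepsilon_0^2$. For $l\ge1$, $f\in\mathcal F_l$ and $|\tau-\tau_l^\star|\le\eta R$,*
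$$\mathbb E\big[1_{\rm in}(|f|+R|\nabla f|)(\tau+\xi)\big]\le C^k\varepsilon_0 .$$

*(b) With probability at least $1-\delta$, both of the following hold:*
$$\max_{0\le l\le r}\ \sup_{f\in\mathcal F_l}|(\hat\mu_l-\mu_l)(f)|\le C^k\varepsilon_0/\sqrt{\delta m}, \tag{10}$$
$$|(\hat\mu_l-\mu_l)(f)|\le C\nu_l\qquad(1\le l\le r). \tag{11}$$
*In (11), $f$ is $1$, or $\|\cdot-\tau_l^\star\|^2/\sigma^2$, or any coordinate of $\operatorname{sn}(\cdot-t)/R$ with $|t-\tau_l^\star|\le\eta R$.*

*Proof.* By (1), $\mathbb E\min\{|\xi|,D\}^{2p}\le2\,p!\,\sigma^{2p}$ for every integer $p\ge0$. Markov's inequality with $p=k$ bounds $\mathbb E1_{\rm out}$.

If $f\in\mathcal F_l$ vanishes to order $k$ at $t$, the Schwarz lemma gives $|f(z)|\le(2|z-t|/D)^k$ for $|z-t|\le D/2$. By Cauchy's estimate with radius $R$, the integrand in (a) is at most $2(2(|\xi|+3R)/D)^k1_{\rm in}$. This proves (a).

For (10), expand $f=\sum_\alpha c_\alpha(z-\tau_l^\star)^\alpha$ and write $p=|\alpha|_1$. The variable $(\hat\mu_l-\mu_l)((\cdot-\tau_l^\star)^\alpha)$ has $L^2$ norm at most $M_p\sqrt{a_l^\star/m}$, where $M_p^2=\mathbb E[1_{\rm in}|\xi|^{2p}]$. Cauchy's estimates with radii $\sigma$ and $D$, and the moment bound, give:

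- for $p\le k$: $|c_\alpha|\le(C/\rho)^k\sigma^{-p}$ and $M_p\le\sqrt{2\,k!}\,\sigma^p$;
- for $p>k$: $|c_\alpha|\le D^{-p}$ and $M_p\le\sqrt{2\,k!}\,\sigma^k(D/10)^{p-k}$.

Let $Z_l$ be the supremum in (10). Summing over $\alpha$ with Minkowski's inequality gives $\mathbb EZ_l^2\le C^k\varepsilon_0^2a_l^\star/m$ for $l\ge1$.

For $l=0$, take an orthonormal basis of $\mathcal P_{2\beta}$ in $L^2(\mathbb T)$. The sum of the squares of its elements is the constant $N^{-d}\dim\mathcal P_{2\beta}\le(Ck/D)^d$. Hence $\mathbb EZ_0^2\le(Ck)^d\,\mathbb E1_{\rm out}/m$. Markov's inequality for $\sum_lZ_l^2$ proves (10) with probability at least $1-\delta/2$.

By the addition formula for the sine, the functions in (11) are linear combinations, with bounded coefficients, of $2d+2$ fixed functions. These are $1$, $\|\cdot-\tau_l^\star\|^2/\sigma^2$, and the coordinates of $\operatorname{sn}(\cdot-\tau_l^\star)/\sigma$ and of $\cos(2\pi(\cdot-\tau_l^\star)/N)$. Each satisfies $\mu_l(|f|^p)\le a_l^\star C^pp!$. Bernstein's inequality and a union bound give deviations at most $C(\sqrt{a_l^\star L/m}+L/m)\le C\nu_l$, with probability at least $1-\delta/2$. ∎

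From now on we work on the event of Lemma 2(b). On it,
$$\hat\mu_l(1)=(1+o(1))a_l^\star,\qquad \hat\mu_l(\|\cdot-\tau_l^\star\|^2)\le2\sigma^2a_l^\star. \tag{12}$$

Fix any good pilots. Let $\theta_S^\star$ be the true parameter restricted to $S$. Let $\bar a=\max_{l\notin S}a_l^\star$, with $\bar a=0$ if all classes have been found.

Say that $f\in\mathcal P_{2\beta}$ is *localized at $x_0$* if $|f(x+\mathrm iy)|\le C^k\omega(x-x_0)$ for $|y|\le D$. By Cauchy's estimate, $R|\nabla f|$ then obeys the same kind of bound on $\mathbb R^d$. If $f$ also vanishes to order $k$ at $t_l$, Lemma 2(a) gives, for $|\tau-\tau_l^\star|\le\eta R$,
$$\mathbb E(|f|+R|\nabla f|)(\tau+\xi)\le\varepsilon_l(x_0):=C^k\Big(\varepsilon_0\,\omega(\tau_l^\star-x_0)+\mathbb E\big[1_{\rm out}\,\omega(\tau_l^\star+\xi-x_0)\big]\Big). \tag{13}$$
These bounds satisfy $\sum_{l=1}^r\varepsilon_l(x_0)\le\varepsilon$ and $\sum_{j\in S}\varepsilon_l(t_j)\le\varepsilon$.

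For every localized $f$,
$$(\hat\mu-\mu_{\theta_S^\star})(f)=\sum_{l\notin S}\hat\mu_l(f)+\sum_{l\in S}(\hat\mu_l-\mu_l)(f)+O(\nu_0+\varepsilon\bar a), \tag{14}$$
where $l$ ranges over $1,\dots,r$. Indeed, the remainder equals
$$(\hat\mu_0-\mu_0)(f)+\sum_{l\notin S}a_l^\star\,\mathbb E[1_{\rm out}f(\tau_l^\star+\xi)],$$
and $\int_{\mathbb T} f^2\le C^kD^d$, so Lemma 2 bounds both terms. By (10), those terms of the second sum in (14) for which $f$ vanishes to order $k$ at $t_l$ contribute $O(\nu_0)$ in total.

Apply (14) to the coordinates of $\Psi_j$. For the term $l=j$, write $\Psi_j=v_j+(q_j-1)v_j$ and use (11) and (10), respectively. Inliers of classes outside $S$ are at distance at least $0.8D$ from $t_j$, so (9) applies to them. We obtain
$$\zeta_j:=(\hat\mu-\mu_{\theta_S^\star})(\Psi_j),\qquad |\zeta_j|\le C(\nu_j+\bar a/\rho). \tag{15}$$

### C. Contraction of the Iterates

For $j\in S$, let $e_j=\big(a_j-a_j^\star,\ a_j^\star(\tau_j-\tau_j^\star)/R\big)$, and put $|e|=\max_j|e_j|$. Thus $\operatorname{err}_j\le|e_j|/a_j^\star$.

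**Lemma 3 (Contraction).** *There is $c>0$ with the following property. Suppose that the pilots are good and that, for all $j\in S$,*
$$\bar a\le2a_j^\star,\qquad |e_j^0|\le\eta a_j^\star,\qquad \varepsilon|e^0|\le c\,a_j^\star.$$
*Then the errors $e^s$ of the iterates (3) satisfy $|e_j^s|\le\eta a_j^\star$ and*
$$|e_j^s|\le2^{-s}a_j^\star+C(\nu_j+\bar a/\rho)\qquad(s\ge0). \tag{16}$$

*Proof.* Let $G_j(\tau)=\mathbb E\Psi_j(\tau+\xi)$. For $\tau,\tau'$ within $\eta R$ of $\tau_l^\star$, consider the $(d+1)\times(d+1)$ matrix
$$J_{jl}(\tau,\tau')=\big[\,G_j(\tau),\ R\,\nabla G_j(\tau')\,\big].$$
For $l\ne j$, its entries have modulus at most $\varepsilon_l(t_j)$, by (13).

For $l=j$, the outliers and the term $(q_j-1)v_j$ contribute $O(\varepsilon)$, by Lemma 2(a). The inlier part of $v_j$ contributes $1-o(1)$ on the diagonal, since $N\ge D$. Its only other nonzero entries lie in the first column and have modulus at most $(2\eta R+\sigma)/R\le3\eta$. Hence the entries of $J_{jj}-I$ have modulus at most $4\eta$.

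Suppose that $|e_l|\le\eta a_l^\star$ for all $l\in S$. Write $J_{jl}=J_{jl}(\tau_l,\tau_l)$. Let $\bar J_{jl}$ be the average of $J_{jl}(\tau_l,\tau')$ over the segment $\tau'\in[\tau_l^\star,\tau_l]$, and let $\Gamma_l=\operatorname{diag}(1,(a_l^\star/a_l)I_d)$. The residuals and the update are exactly
$$\varrho_j:=(\mu_\theta-\hat\mu)(\Psi_j)=\sum_l\bar J_{jl}e_l-\zeta_j,\qquad e_l^+=e_l-\Gamma_l\sum_jJ_{jl}^\top\varrho_j. \tag{17}$$

Each of $\Gamma_l$, $J_{ll}^\top$ and $\bar J_{ll}$ is within $4\eta(d+1)=1/16$ of $I$ in the $\ell_\infty$ operator norm. So $I-\Gamma_lJ_{ll}^\top\bar J_{ll}$ has norm at most $(17/16)^3-1<1/4$. The row and column sums following (13), together with (7) and (15), now give
$$|e_j^+|\le\tfrac14|e_j|+C\varepsilon|e|+C(\nu_j+\bar a/\rho). \tag{18}$$

We argue by induction on $s$. As long as (18) applies, taking its maximum over $j$ gives
$$|e^s|\le2^{-s}|e^0|+C(\max_l\nu_l+\bar a/\rho).$$
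Substituting this in (18) and using (7),
$$|e_j^{s+1}|\le\tfrac14|e_j^s|+C2^{-s}\varepsilon|e^0|+C(\nu_j+\bar a/\rho).$$
The right side is at most $(\eta/4+Cc+o(1))a_j^\star\le\eta a_j^\star$ for small $c$, which closes the induction. Summing the recursion gives
$$|e_j^s|\le2^{-s}(\eta+4Cc)a_j^\star+C(\nu_j+\bar a/\rho),$$
and (16) follows. ∎

### D. End of the Proof

We first record the properties of the detection kernel. For $|x|\ge D/4$, we have $|\Pi_0(x)|\le C\rho^{-1}(D/|x|)^{2d+4}$. Also, $\Pi_0\le1$ everywhere, and $\Pi_0(x)\le0$ for $|x|\ge B\sigma$. Using $\operatorname{sinc}^2u\ge1-u^2/3$ and periodizing, we obtain
$$1-\frac{2d\|x\|^2}{B^2\sigma^2}-\frac C\rho\le\Pi(x)\le1_{\{\|x\|<B\sigma\}}, \tag{19}$$
$$|\Pi(x)|\le C\rho^2\omega(x)\ \text{ for all }x,\qquad |\Pi(x)|\le C\rho^{-1}\omega(x)\ \text{ if }\|x\|\ge D/4. \tag{20}$$
The complex bound on sinc used in Lemma 1 shows that $\Pi$ is localized at $0$.

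We claim that, whenever the loop condition is tested, the pilots are good and
$$\bar a\le2a_j^\star,\quad |e_j|\le\eta a_j^\star\quad(j\in S),\qquad \varepsilon|e|\le C(\nu_0+\varepsilon w+\varepsilon\bar a). \tag{21}$$
This holds at the start, with $|e|=0$. Assume it at some test, and put $a_+=\max\{\bar a,w\}$.

By (8), the function $f=h\,\Pi(\cdot-x)$ is localized at $x$. It vanishes to order $k$ at every pilot. Hence (13) gives $|(\mu_\theta-\mu_{\theta_S^\star})(f)|\le C\varepsilon|e|$, and (14) gives
$$\Sigma(x)=\sum_{l\notin S}\hat\mu_l(f)+o(1)a_+ .$$
On the inliers of the classes outside $S$, (9) gives $|h-1|\le C\rho^{-3}$. By (20), replacing $h$ by $1$ changes the sum by $O(\bar a/\rho)$. So does discarding the classes with $\|\tau_l^\star-x\|\ge D/2$. At most one class $l\notin S$ remains, and
$$\Sigma(x)=\hat\mu_l(\Pi(\cdot-x))+o(1)a_+, \tag{22}$$
where the first term is absent if no class remains. By (12), (19) and Markov's inequality, this first term is:

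- always at most $(1+o(1))a_l^\star$;
- at most $2a_l^\star/B^2$ if $\|x-\tau_l^\star\|\ge2B\sigma=\eta R$;
- at least $(1-12d/B^2-o(1))a_l^\star=(1-\eta/4-o(1))a_l^\star$ if $\|x-\tau_l^\star\|\le\sigma$.

Suppose that some class is missing, so that $a_+=\bar a$. Since $\sigma\ge1$, a grid point lies within $\sigma$ of the heaviest missing centroid. Therefore $\max\Sigma\ge(1-\eta/2)\bar a>w/2$. By (22), every maximizer $t$ lies within $\eta R$ of a missing centroid $\tau_l^\star$, and
$$(1-\eta/2)\bar a\le\Sigma(t)\le a_l^\star+o(1)\bar a.$$
It follows that $a_l^\star\ge\bar a/2$ and $|\Sigma(t)-a_l^\star|\le\eta a_l^\star$.

The enlarged set of pilots is thus good. In terms of the value of $\bar a$ before the insertion, every class found has weight at least $\bar a/2$, and $\varepsilon|e|=o(1)\bar a$. Lemma 3 therefore applies. After $\lceil\log_2(1/w)\rceil$ steps, (16) and (7) restore (21), with a constant that does not depend on the earlier stages.

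Once all classes have been found, (22) gives $\Sigma=o(1)w$, and the loop stops. Lemma 3 applies once more, with $\bar a=0$. Dividing (16) by $a_j^\star$ gives (5). ∎

## V. Proofs of the Lower Bounds

### A. Proof of Theorem 2

Here constants may depend on $d$ and $r$, and $N$ is large. The Kullback–Leibler divergence between the two labelled samples is $mw\lambda^2/2$. Pinsker's inequality settles the cases $w\ge\Lambda_-$ and $mw\le1$. We may therefore assume $w<\Lambda_-$ and $m>1/w>1/\Lambda_-$. In particular, $m$ exceeds any fixed exponential $C^N$.

The idea is that the fluctuations of the heavy classes can absorb the displacement of the light one.

*Step 1: polynomials that are small near the heavy classes.* Let $\mathcal B$ be the union of the cubes of half-side $\sqrt N$ centered at the points $lD\mathbf e_1$, $1\le l<r$. Put $K=N^{N/(2(r-1))}$. We claim that every $f\in\mathcal P_\pi$ with $|f|\le1$ on $\mathcal B$ satisfies
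$$|f(x)|\le C^NK\,e^{\sqrt N\sum_{p\ge2}|x_p|}\ \text{ on }\mathbb R^d,\qquad |\nabla f|\le C^N\ \text{ within distance }1\text{ of }\mathcal B. \tag{23}$$

In one variable, the Lagrange polynomials for $N$ nodes are
$$\prod_{i'\ne i}\frac{\sin(\pi(z-x_{i'})/N)}{\sin(\pi(x_i-x_{i'})/N)}.$$
Suppose that $Q$ of the nodes, with $N/(2r)\le Q\le N$, are equally spaced across an interval of length $2\sqrt N$. For the $i$th of them, the other nodes of this interval contribute to the denominator a modulus of at least
$$(4N^{-3/2})^{Q-1}(i-1)!\,(Q-i)!\ge(C\sqrt N)^{-(Q-1)}.$$

If all $N$ nodes lie in one such interval, centered at $x_0$, the Lagrange polynomials are therefore bounded by $C^N(1+|z-x_0|/\sqrt N)^N$ for $|\operatorname{Im}z|\le1$. If instead the nodes are shared as evenly as possible among the $r-1$ intervals centered at the points $lD$, each denominator factor involving two different intervals has modulus at least $1/r$. The Lagrange polynomials are then bounded by $C^NK$ on $\mathbb R$.

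Tensor interpolation, with the second choice in the first coordinate and the first choice in the others, gives the first bound in (23). Using the first choice in all coordinates, followed by Cauchy's estimate, gives the second.

*Step 2: coordinates for the sketch.* Let $M\le N^d$ be the dimension of $\partial_1\mathcal P_\pi$. Choose points $y_1,\dots,y_M\in\mathcal B$ that maximize the absolute determinant of the evaluation matrix of a basis of this space. By Cramer's rule, there are $f_1,\dots,f_M\in\mathcal P_\pi$ with
$$\partial_1f_i(y_j)=\delta_{ij},\qquad |\partial_1f_i|\le1\ \text{ on }\mathcal B.$$
Write $F=(f_i)_i$. Every element of $\mathcal P_\pi$ is a linear combination of the $f_i$ plus a function of the last $d-1$ coordinates. So the sketch is determined by $\sum_iF(X_i)$ and the last $d-1$ coordinates of the samples.

By (23), we can choose $\iota=C^{-N}$ such that $|\partial_1f_i(x)-\delta_{ij}|\le1/(2M)$ whenever $|x-y_j|\le\iota$. Let $\phi_j$ be the density of $y_j$ plus a vector whose coordinates are independent with density $\iota^{-1}\cos^2(\pi u/(2\iota))$ on $[-\iota,\iota]$.

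Within distance $1$ of $\mathcal B$, the heavy part of the mixture density is at least $C^{-N}$. It therefore dominates $\varpi\sum_j\phi_j$ for some $\varpi\ge C^{-N}$. We generate each sample by first drawing its type:

- type $j\in\{1,\dots,M\}$, with law $\phi_j$, with probability $\varpi$ each;
- the light class, with probability $w$;
- the rest of the heavy part, otherwise.

By the Chernoff bound, with probability at least $3/4$ every type $j$ occurs at least $H=\lceil m\varpi/2\rceil$ times. On this event, form $H$ blocks, each containing one sample of every type $j$.

*Step 3: absorbing the displacement.* Couple the two mixtures by translating the light samples by $\lambda\mathbf e_1$. The sum $\sum_iF(X_i)$ changes by a vector $v$ that depends only on these samples. Applying (23) to the $\partial_1f_i$ gives
$$\mathbb E|v|_2\le C^NK\,mw\lambda .$$

Condition on everything except the first coordinates of the samples in the blocks. The blocks are then independent. Each contributes $Y=\Phi(u)$ to the sum, where $u\in[-\iota,\iota]^M$ has the product density $\phi(u)=\prod_j\iota^{-1}\cos^2(\pi u_j/(2\iota))$.

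By the choice of $\iota$, the Jacobian $\Phi'$ is within $1/2$ of $I$ in spectral norm, so $\Phi$ is a diffeomorphism onto its image. By (23), the derivatives of $\Phi'$ are bounded by $C^N$. The density of $Y$ is $p_Y(\Phi(u))=\phi(u)/\det\Phi'(u)$. Its square root, extended by zero, is Lipschitz, and
$$\int|\nabla\sqrt{p_Y}|_2^2\le\mathbb E\big|\nabla\log\phi-\nabla\log\det\Phi'\big|_2^2\le2M\pi^2\iota^{-2}+C^N\le C^N.$$
Translating $Y$ by $v/H$ thus changes $\sqrt{p_Y}$ by at most $C^N|v|_2/H$ in $L^2$.

Squared Hellinger distance is subadditive over independent blocks, and Hellinger distance bounds total variation. The two conditional laws of the sketch are therefore at distance at most $C^N|v|_2/\sqrt H$. Averaging, the total variation distance is at most
$$\tfrac14+C^NK\,w\lambda\sqrt m\ \le\ \tfrac14+C^NK\sqrt{\Lambda_-}\ =\ \tfrac14+C^N(cr)^{N/(2(r-1))}.$$
This is at most $1/2$ if the constant $c$ in $\Lambda_-$ is small enough. ∎

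### B. Proof of Proposition 1

Let $\hat g(u)=\mathbb Ee^{-2\pi\mathrm iu\xi}$ and $g_N(x)=N^{-1}\sum_{u\in\Omega}\hat g(u)e^{2\pi\mathrm iux}$. By Parseval's identity, the unweighted loss is a least-squares fit of $\sum_ja_jg_N(\cdot-\tau_j)$ in $L^2(\mathbb T)$. Its tangent space at $\theta^\star$ has the basis $g_N$, $g_N(\cdot-D)$, $g_N'$, $g_N'(\cdot-D)$.

Let $f$ be the element of the dual basis associated with $g_N'(\cdot-D)$. By the implicit function theorem and the central limit theorem, $w\sqrt m(\hat\tau_2-D)$ is asymptotically normal with variance $\operatorname{Var}f(X_1)$.

The first two basis functions are even and the last two are odd. Hence
$$f=\alpha g_N'(\cdot-D)+\alpha'g_N'.$$
The coefficient $\alpha$ is a diagonal entry of the inverse Gram matrix, so $\alpha\ge(\int_{\mathbb T}g_N'^2)^{-1}\ge\pi^{-2}$.

The Fourier sum for $g_N'(x-N/2)$ is alternating. Summation by parts gives, uniformly on $[-1,1]$ as $N\to\infty$,
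$$(-1)^{n+1}Ng_N'(x-N/2)\to\pi\hat g(\tfrac12)\sin\pi x.$$
Also, $g_N'$ converges uniformly on $[-1,1]$ to
$$g_\infty'(x)=\int_{-1/2}^{1/2}2\pi\mathrm iu\,\hat g(u)e^{2\pi\mathrm iux}\,du.$$
This is a nonzero entire function that tends to zero at real infinity. So $1$, $\sin\pi x$ and $g_\infty'$ are linearly independent on $[-1,1]$. The mixture density is bounded below on this interval, and therefore $\operatorname{Var}f(X_1)\ge c\alpha^2/N^2\ge c/D^2$. ∎

## VI. Conclusion

With a reweighted loss and a greedy insertion rule, diagonal PGD converges globally and linearly from a finite-sample sketch. The result holds in every dimension, for every density, and under a separation independent of the dynamic range. For Gaussian mixtures, the algorithm attains the optimal sample complexity exponent $\max\{1,2-\alpha\}$ at separation $\alpha\log(1/w)/\log\log(1/w)$.

The constants depend on the dimension and have not been optimized, and the upper and lower bounds on $\log\Lambda$ agree only to leading order. Determining the next-order term, and computing the weights (2) in nearly linear time, remain open.

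## References

[1] J. Gabet and M. Ferreira Da Costa, "Preconditioned gradient descent for sketched mixture learning", in *IEEE International Symposium on Information Theory*, 2024, pp. 3504–3509.

[2] N. Keriven, A. Bourrier, R. Gribonval, and P. Pérez, "Sketching for large-scale learning of mixture models", *Information and Inference*, vol. 7, no. 3, pp. 447–508, 2018.

[3] M. Ferreira Da Costa and Y. Chi, "Local geometry of nonconvex spike deconvolution from low-pass measurements", *IEEE Journal on Selected Areas in Information Theory*, vol. 4, pp. 1–15, 2023.

[4] J. Gabet, M. Kalra, M. Ferreira Da Costa, and K. Lee, "Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution", arXiv:2502.08035, 2025.

[5] M. Kalra, M. Ferreira Da Costa, and K. Lee, "Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection", arXiv:2607.09593, 2026.

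[6] Y. Han, Z. Huang, Y. Wang, and R. Zhang, "Performance analysis of OMP in super-resolution", arXiv:2208.09111, 2022.

[7] A. Fannjiang and W. Li, "Multidimensional Gradient-MUSIC: A global nonconvex optimization framework for optimal resolution", arXiv:2603.27379, 2026.

[8] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing", arXiv:1802.08464, 2018.

[9] X. Liu and H. Zhang, "Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix", arXiv:2603.19657, 2026.

[10] L. P. Hansen, "Large sample properties of generalized method of moments estimators", *Econometrica*, vol. 50, no. 4, pp. 1029–1054, 1982.

[11] O. Regev and A. Vijayaraghavan, "On learning mixtures of well-separated Gaussians", in *IEEE Symposium on Foundations of Computer Science*, 2017.

[12] A. Borichev, A. Hartmann, K. Kellay, and X. Massaneda, "Geometric conditions for multiple sampling and interpolation in the Fock space", arXiv:1508.03932, 2015.

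[13] S. Kunis, H. M. Möller, T. Peter, and U. von der Ohe, "Prony's method under an almost sharp multivariate Ingham inequality", *Journal of Fourier Analysis and Applications*, vol. 24, 2018.

[14] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance", *Bernoulli*, vol. 22, no. 4, 2016.

[15] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
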